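# EFFECT OF GRADIENT NOISE IN THREE-LAYER LINEAR NETWORKS: AN EXACT SOLUTION AND ITS EXPONENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fukumizu solved batch learning in a three-layer linear network through a matrix Riccati equation. This paper extends the solution to continuous-time learning on whitened inputs with isotropic gradient noise of any strength. The model is plain label-noise learning when the input and output dimensions agree, and carries a matched weight decay otherwise.

The matrix exponential of the batch solution becomes a random linear flow. Our main result evaluates its Lyapunov exponents and stationary laws as explicit integrals over orthogonal groups, for every target, at every noise level and in finite dimension. Here the hidden layer must be no wider than either outer layer and narrower than one of them. From almost every initial weight, these formulas give the decay rate of each singular value, the mean nuclear norm and, away from thresholds, the limit law of the learned subspaces. In overrealizable cases with large samples, they determine how many surplus units the noise removes and how much generalization error this saves.

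**KEYWORDS:** Linear neural network, Riccati equation, Gradient noise, Lyapunov exponent, Overtraining

## 1. INTRODUCTION – WHAT IF THE GRADIENT IS NOISY? –

Fukumizu ([1], Theorem 1) gave the batch learning trajectory of a three-layer linear network in closed form. He assumed whitened inputs, equal input and output dimensions, and balanced initial weights of full rank. The solution is governed by the singular values of the empirical target, and he used it to argue that surplus hidden units cause overtraining. Tarmoun et al. ([2]), Braun et al. ([3]), Dominé et al. ([4]) and Martin et al. ([5]) develop the formula further, reaching unequal dimensions and an imbalance proportional to the identity. All of these solutions concern the exact gradient.

Less is known when the gradient is noisy. Chen et al. ([6]) obtain thresholds for the collapse of singular values, assuming that both the initial weights and the noise are diagonal in the singular basis of the target. Corlouer et al. ([7]) also work with mode-wise equations. Varre et al. ([8]) keep the full matrix noise and prove that a determinant of the weights decays. Stéphanovitch and Stromme ([9]) prove recovery in matrix sensing in the limit of small steps. Which numbers replace the singular values in Fukumizu's solution when the noise is a full matrix of finite strength?

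We answer this question for the equation (4) below. Theorem 1 solves it pathwise for scalar imbalance, and reduces to the batch formula at zero noise. Its proof is the classical substitution for Oja's flow ([10]). The main new result is Theorem 2, which computes the exponents of the solution for an arbitrary target. Exact Lyapunov spectra are known for rotation-invariant models ([11]) and for some disordered wires ([12]). Here the target breaks the rotation invariance, and we have to find a new stationary density. Theorems 3 and 4 apply the result to the singular values and the generalization error, without assuming balanced or small initial weights. Theorems 2–4 need the width restriction stated in the abstract.

## 2. STATISTICAL LEARNING

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius product and norm, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values. The best approximation of rank $k$ to a matrix $F$ is $F_{[k]}$.

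Samples obey $y=W_0x+v$, where $x\in\mathbb R^L$, $y\in\mathbb R^M$ and $v\sim N(0,\sigma^2I_M)$. The true matrix $W_0$ has rank $r$. The $N$ training inputs are whitened, $N^{-1}\sum xx^T=I_L$, and test inputs have the same second moment. The empirical error of a matrix $W$ is then $N|W-F|^2$ plus a constant, where

$$F=N^{-1}\sum yx^T=W_0+\varepsilon Z,\qquad \varepsilon=\sigma/\sqrt N, \tag{1}$$

and $Z$ has independent standard normal entries. The generalization error is

$$\mathrm E_{gen}(W)=|W-W_0|^2. \tag{2}$$

## 3. LINEAR NEURAL NETWORKS

The network computes $W=BA$, where $A$ is $H\times L$ and $B$ is $M\times H$. Its maximum likelihood estimator (MLE) is $F_{[H]}$. The case $r<H$ is called overrealizable.

If fresh Gaussian noise is added to the labels at each step, gradient descent becomes

$$A\leftarrow A+\beta B^T(F-BA+\zeta\Xi),\qquad B\leftarrow B+\beta(F-BA+\zeta\Xi)A^T, \tag{3}$$

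with a new standard normal matrix $\Xi$ at each step. As in [1], we pass to continuous time. All our theorems concern the Stratonovich equation

$$dA=B^T\circ d\mathcal E-\mu A\,dt,\quad dB=\circ\,d\mathcal E\,A^T-\mu B\,dt,\quad d\mathcal E=(F-BA)\,dt+\sqrt\kappa\,d\xi. \tag{4}$$

Here $\xi$ is an $M\times L$ standard Brownian matrix and $\kappa,\mu\ge0$. In Itô form, the decay rates of $A$ and $B$ are $\mu-\kappa M/2$ and $\mu-\kappa L/2$. Thus, for $L=M$ and $\mu=\kappa L/2$, rule (3) is exactly the Euler scheme of (4), with $\kappa=\beta\zeta^2$. Batch learning is the case $\kappa=\mu=0$.

For an $M\times L$ matrix $E$, put

$$\hat E=\begin{pmatrix}0&E^T\\E&0\end{pmatrix},\qquad J=\begin{pmatrix}I_L&0\\0&-I_M\end{pmatrix},\qquad R=\begin{pmatrix}A^T\\B\end{pmatrix}.$$

Let $Q=RR^T$ and $D=R^TJR=AA^T-B^TB$. Since $\hat EJ=-J\hat E$, the imbalance satisfies $D(t)=e^{-2\mu t}D(0)$. Since $\hat W=\frac12(Q-JQJ)$, eq. (4) reads

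$$dR=\circ\,dS\,R-(\mu+\tfrac12Q)R\,dt+\tfrac12JRD\,dt,\qquad S(t)=\hat Ft+\sqrt\kappa\,\hat\xi(t). \tag{5}$$

Also $R(t)=e^{-\mu t}\tilde G(t)R(0)$, where $d\tilde G=\circ\,d\hat{\mathcal E}\,\tilde G$ and $\tilde G(0)=I$. Hence the rank of $R$ is constant.

We record two bounds. Because $4|W|^2=|R^TR|^2-|D|^2$, the Itô drift of $|R|^2$ is at most $C|R|^2+|D(0)|^2-|R|^4/H$. Its diffusion coefficient is at most $C|R|^2$. So there is no explosion, and

$$\mathbb E|R(t)|^2\le C(1+1/t),\qquad |R(t)|^2=O(t^2)\ \text{ a.s. as } t\to\infty. \tag{6}$$

The first bound follows from Jensen's inequality, and its constant depends on the initial state only through a bound on $|D(0)|$. The second follows from the first by the Borel–Cantelli lemma and the maximal inequality for the supermartingale $e^{-Ct}(1+|R|^2)$ on unit intervals.

## 4. DYNAMICS OF NOISY LEARNING IN LINEAR NEURAL NETWORKS

### 4.1. Solution of learning dynamics

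Let $K(t)$ be a continuous adapted matrix with $KR=\frac12JRD$. Define $X$ and $\Gamma$ by

$$dX=\circ\,dS\,X+(K-\mu)X\,dt,\quad X(0)=R(0),\qquad \Gamma(t)=I_H+\int_0^tX^TX\,du. \tag{7}$$

Let $\dot\Psi=\frac12R^TR\Psi$ with $\Psi(0)=I_H$. By (5), $R\Psi$ solves the equation for $X$, so $X=R\Psi$. Moreover $\frac d{dt}\Psi^T\Psi=X^TX$, so $\Psi^T\Psi=\Gamma$. This proves the following.

**Theorem 1.** *For all $L,M,H,F$, all $\kappa,\mu\ge0$ and any such $K$,*

$$R(t)R(t)^T=X(t)\,\Gamma(t)^{-1}X(t)^T. \tag{8}$$

*If $D(0)=\lambda I_H$, one may take $K=\frac12\lambda e^{-2\mu t}J$. Then (7) is a linear equation whose coefficients do not involve the weights, and (8) solves the learning dynamics.*

For $\kappa=\mu=\lambda=0$ we have $X=e^{\hat Ft}R(0)$, and (8) is Theorem 1 of [1]. Exponential functionals like $\Gamma$ also appear in matrix Dufresne identities ([13]).

### 4.2. Exponents of the solution

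From now on we put $m=(L+M)/2$ and assume:

- (a) $H\le\min(L,M)$ and $H<m$.
- (b) $\kappa>0$ and $\mu>0$.
- (c) $R(0)$ has rank $H$, and $D(0)$ is either zero or invertible.

Under (a), condition (c) holds for almost every initial weight. It also holds for the balanced weights of [1].

Let $dG=\circ\,dS\,G$ with $G(0)=I$. This flow lies in the identity component $\mathsf G$ of the group $\{g:g^TJg=J\}$. It therefore preserves the set $\mathcal I_k$ of *isotropic* $k$-planes, those on which the form $J$ vanishes. Such a plane has an orthonormal frame

$$P=\tfrac1{\sqrt2}\begin{pmatrix}V\\U\end{pmatrix},\qquad U^TU=V^TV=I_k,$$

and we identify the plane with $UV^T$. If $D=0$, the range of $R$ is isotropic and corresponds to the polar factor of $W$. For $k\le H$, the group $SO(L)\times SO(M)$ acts transitively on $\mathcal I_k$, so $\mathcal I_k$ is compact and connected.

With uniform $U$, uniform $V$ and Haar measure for $O\in SO(k)$, define

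$$\tau_k(F)=\iiint\det(I+O)^{m-k}\,e^{\langle U^TFV,\;I+O\rangle}\,dO\,dU\,dV,\qquad \Delta_k(F)=\frac12\frac d{d\theta}\log\tau_k(\theta F)\Big|_{\theta=1}. \tag{9}$$

Set $\Delta_0=0$ and

$$\chi_k=\kappa\big[\,m-k+\Delta_k(F/\kappa)-\Delta_{k-1}(F/\kappa)\big],\qquad \gamma_k=\chi_k-\mu. \tag{10}$$

**Theorem 2.** *Assume (a) and $\kappa>0$. Let $F$ be arbitrary and $1\le k\le H$. The diffusion induced by $G$ on $\mathcal I_k$ has a unique stationary law. Its density with respect to the uniform law is*

$$f_k(UV^T)\ \propto\ \int_{SO(k)}\det(I+O)^{m-k}\exp\Big(\frac1\kappa\langle U^TFV,\,I+O\rangle\Big)\,dO. \tag{11}$$

*For every isotropic frame $P$ with $k$ columns,*

$$\frac1{2t}\log\det\big(P^TG(t)^TG(t)P\big)\to\chi_1+\dots+\chi_k\quad\text{a.s.} \tag{12}$$

*Moreover, $\chi_k\ge\kappa(m-k)>0$.*

*Proof.* Rescaling time and $F$, we take $\kappa=1$.

**Step 1: the generator.** Complete $U$ and $V$ to orthogonal matrices with columns $u_i$ and $v_i$, and write $E_{ij}=u_i^TEv_j$. Let $\mathcal U_{ij}$ be the infinitesimal rotation $u_j\mapsto u_i$, $u_i\mapsto-u_j$, and define $\mathcal V_{ij}$ likewise. These fields preserve Haar measure.

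The Gram–Schmidt frame of $e^{t\hat E}P$ obeys $\dot P=\hat EP-PT$, where $T$ is upper triangular and $T+T^T=2P^T\hat EP$. Hence it moves along the field

$$Y_E=\sum_{j\le k,\ i>j}(E_{ij}\,\mathcal U_{ij}+E_{ji}\,\mathcal V_{ij}),\qquad \operatorname{div}Y_E=-2\sum_{j\le k}(m-j)E_{jj}. \tag{13}$$

Here $i\le M$ in the $\mathcal U$ terms and $i\le L$ in the $\mathcal V$ terms.

The generator is $\mathcal L=\frac12\sum_EY_E^2+Y_F$, where $E$ runs over an orthonormal basis. The field $Y_E$ involves only off-diagonal entries of $E$, and its divergence only diagonal ones. So $\sum_E(\operatorname{div}Y_E)Y_E=0$, and

$$\sum_EY_E^2=-\sum_EY_E^*Y_E=\sum_{j\le k,\ i>j}(\mathcal U_{ij}^2+\mathcal V_{ij}^2).$$

The diffusion is therefore elliptic on frames and on $\mathcal I_k$. This gives uniqueness of the stationary law on $\mathcal I_k$.

On functions of $UV^T$ we have $\mathcal V_{ij}=-\mathcal U_{ij}$ for $i,j\le k$. On such functions, $\mathcal L=\mathcal L_1+\mathcal L_2$, where

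$$\mathcal L_1=\sum_{j\le k<i}\big(\tfrac12\mathcal U_{ij}^2+F_{ij}\mathcal U_{ij}+\tfrac12\mathcal V_{ij}^2+F_{ji}\mathcal V_{ij}\big),\qquad \mathcal L_2=\sum_{j<i\le k}\big(\mathcal U_{ij}^2+(F_{ij}-F_{ji})\,\mathcal U_{ij}\big).$$

**Step 2: stationarity.** Put

$$a=m-k,\quad w=\det(I+O)^a,\quad \Phi=U^TFV,\quad \phi=\langle\Phi,I+O\rangle,\quad f=\int we^\phi\,dO.$$

The measure $w\,dO$ is invariant under conjugation by $O(k)$, so $f$ is a function of $UV^T$. We show that $\mathcal L_1^*f+\mathcal L_2^*f=0$.

Let $\Phi'=(F_{ij})_{j\le k<i}$. For $j\le k<i$,

$$\mathcal U_{ij}\phi=(\Phi'+\Phi'O^T)_{ij},\qquad \mathcal U_{ij}^2\phi=-\sum_{l\le k}\Phi_{jl}(I+O)_{jl},\qquad \mathcal U_{ij}F_{ij}=-F_{jj}.$$

The $\mathcal U$ terms of $e^{-\phi}\mathcal L_1^*e^\phi$ therefore add up to

$$\tfrac12|\Phi'+\Phi'O^T|^2-\langle\Phi',\Phi'+\Phi'O^T\rangle+\tfrac{M-k}2\langle\Phi,I-O\rangle.$$

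The first two terms cancel because $O$ is orthogonal. The $\mathcal V$ terms give the same result with $L$ in place of $M$. Thus

$$\mathcal L_1^*f=a\int\langle\Phi,I-O\rangle\,we^\phi\,dO. \tag{14}$$

Now let $j<i\le k$, $h=\operatorname{Tr}\Phi$ and $\Omega_{ij}=e_je_i^T-e_ie_j^T$. Then $\mathcal U_{ij}\Phi=\Omega_{ij}\Phi$ and $\mathcal U_{ij}h=F_{ij}-F_{ji}$, so

$$\mathcal L_2^*f=\sum_{j<i\le k}\mathcal U_{ij}\big(e^h\,\mathcal U_{ij}(e^{-h}f)\big).$$

The matrix $\Theta=(O-I)(O+I)^{-1}$ is skew, and for skew $\Omega$,

$$\tfrac d{dt}w(e^{t\Omega}O)\big|_{t=0}=-\tfrac a2\langle\Omega,\Theta\rangle\,w.$$

In terms of the rotation angles $\vartheta_l$ of $O$, the weight $w$ is a multiple of $\prod|\cos(\vartheta_l/2)|^{2a}$, and the nonzero eigenvalues of $\Theta$ are $\pm\sqrt{-1}\tan(\vartheta_l/2)$. Since $a\ge\frac12$, the product $w\Theta$ is bounded and $w$ is Lipschitz. We may therefore substitute $O\to e^{t\Omega_{ij}}O$ in $e^{-h}f=\int we^{\langle\Phi,O\rangle}dO$ and differentiate. This gives

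$$e^h\,\mathcal U_{ij}(e^{-h}f)=-\tfrac a2\int\langle\Omega_{ij},\Theta\rangle\,we^\phi\,dO.$$

Apply $\mathcal U_{ij}$ again and sum. Using $\sum\langle\Omega_{ij},\Theta\rangle\Omega_{ij}=2\Theta$ and $\Theta(I+O)=O-I$, we get

$$\mathcal L_2^*f=-a\int\langle\Theta\Phi,I+O\rangle\,we^\phi\,dO=a\int\langle\Phi,O-I\rangle\,we^\phi\,dO.$$

This cancels (14) and proves (11).

**Step 3: the exponents.** We use the Furstenberg–Khasminskii method. The log-volume $\frac12\log\det(P^TG^TGP)$ has differential $\sum_{j\le k}u_j^T\circ(F\,dt+d\xi)\,v_j$. From (13),

$$Y_EE_{jj}=\sum_{i>j}(E_{ij}^2+E_{ji}^2)-2\sum_{l<j}E_{lj}E_{jl},$$

whose sum over $E$ is $2(m-j)$. The Itô drift of the log-volume is thus $h+\sum_{j\le k}(m-j)$, and its martingale part has bounded coefficients.

The map $(U,V,O)\mapsto(UO,V,O^T)$ preserves $we^\phi\,dO\,dU\,dV$ and exchanges $h$ with $\langle\Phi,O\rangle$. The stationary mean of $h$ is therefore half the mean of $\phi$, which is $\Delta_k(F)$. The ergodic theorem gives (12).

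**Step 4: the lower bound.** We use a Fisher information identity of the type in [14]. Let $p_k$ be a positive stationary density of the frame diffusion. Let $p_{k-1}$ be its marginal on the first $k-1$ columns, which is also stationary. Put

$$I(p)=\int p^{-1}\sum_{i>j}\big[(\mathcal U_{ij}p)^2+(\mathcal V_{ij}p)^2\big].$$

From $\int p_k\,\mathcal L\log p_k=0$ and (13),

$$I(p_k)=4\sum_{j\le k}(m-j)\,\mathbb EF_{jj},$$

and likewise for $k-1$. The functional $I$ is convex and invariant under right translations, and $p_{k-1}$ is an average of right translates of $p_k$. Hence $I(p_{k-1})\le I(p_k)$. It follows that $\Delta_k-\Delta_{k-1}=\mathbb EF_{kk}\ge0$. ∎

As $\kappa\to0$, the integral (9) at $F/\kappa$ concentrates at the maximum of its exponent. So $\kappa\Delta_k(F/\kappa)\to\sum_{j\le k}s_j(F)$ and $\chi_k\to s_k(F)$, which are the rates of batch learning.

**Example.** If $F$ has rank one, then

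$$\frac{\tau_k(F)}{\tau_k(0)}={}_2F_3\Big(\frac k2,\ m-\frac{k+1}2;\ \frac L2,\ \frac M2,\ m-1;\ |F|^2\Big).$$

To see this, use the Schur complement factorization $\det(I+O)=(1+O_{11})\det(I+O')$, in which $O'$ is Haar on $SO(k-1)$ and independent of $O_{11}$ ([15]). Under the weight $w$, the variable $(1+O_{11})/2$ then has the law $\mathrm{Beta}(m-\frac{k+1}2,\frac{k-1}2)$, or equals 1 if $k=1$. Averaging over $U$, $O$ and $V$ in turn, the odd moments of $\phi$ vanish and

$$\mathbb E\,\phi^{2l}=(2|F|)^{2l}\,\frac{(1/2)_l}{(M/2)_l}\,\frac{(m-\frac{k+1}2)_l}{(m-1)_l}\,\frac{(k/2)_l}{(L/2)_l}.$$

Summing the exponential series gives the formula.

### 4.3. Dynamics of singular values

We now take $K=\frac12JRD(R^TR)^{-1}R^T$ in Theorem 1. Two lemmas show that this term does not change the exponents. In the first, $k\le H$, the frame $P$ ranges over all orthonormal $k$-frames, and $P'$ ranges over the isotropic ones.

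**Lemma 1.**

1. *$\sup_{P,P'}\Pr\{s_k(P'^TG(1)P)\le\eta\}\to0$ as $\eta\to0$.*
2. *For $c<\chi_k$, $\ \sup_P\Pr\{s_k(G(t)P)\le e^{ct}\}\to0$ as $t\to\infty$.*
3. *If $K(t)\to0$ a.s., then $t^{-1}\log s_k(X(t))\to\gamma_k$ a.s.*

*Proof.* (1) Write the two blocks of $P$ in polar form, $VT_1$ and $UT_2$. Since $T_1^2+T_2^2=I$, the isotropic frame $P_*$ built from $U,V$ satisfies

$$P_*^TP=(T_1+T_2)/\sqrt2\succeq I/\sqrt2. \tag{15}$$

By transitivity, $g\mapsto\det(P'^TgP)$ is a nonzero analytic function on $\mathsf G$. The matrices $\hat E$ generate the Lie algebra of $\mathsf G$, so $G(1)$ has a density by Hörmander's theorem. The probability therefore vanishes at $\eta=0$. Upper semicontinuity and compactness give the uniformity.

(2) For any matrix, $s_1\cdots s_j$ is comparable to the largest volume spanned by $j$ of its columns. Applying (12) to the subframes of one isotropic frame gives $\liminf t^{-1}\log s_k(G(t))\ge\chi_k>0$.

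Write $G(t+1)=G'G(1)$ with independent factors. The right singular vectors of $G'$ with singular values above 1 span an isotropic space. If $P'$ consists of the first $k$ of them, then

$$s_k(G(t+1)P)\ge s_k(G')\,s_k(P'^TG(1)P).$$

Now apply (1).

(3) Let $\Pi(t)$ be the span of any $k$ columns of $X(t)$. Since $K\to0$, Itô's formula and the strong law for martingales show that, almost surely, every limit of the occupation measures of $\Pi$ is stationary for the flow $G$ on the Grassmannian.

An orthonormal frame $P_t$ of $G(t)P$ satisfies $\|P_t^TJP_t\|\le s_k(G(t)P)^{-2}$. By (2), every stationary law is carried by $\mathcal I_k$, so it is $f_k$. The drift of the log-volume is a continuous function of $\Pi$ plus $o(1)$. Each such volume therefore grows at the rate $\gamma_1+\dots+\gamma_k$, and so does $s_1(X)\cdots s_k(X)$. ∎

Let $\Pi_k(t)$ denote the span of the first $k$ columns of $X(t)$, and also the projection onto it. Put

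$$z_k(t)=\max_{0\ne\omega\in\mathbb R^k\oplus0}\frac{\omega^T\Gamma(t)\omega}{|X(t)\omega|^2}.$$

By (8), $Q\succeq z_k^{-1}\Pi_k$ and $z_H=s_H(R)^{-2}$. Let $G_K(t',t)$ be the propagator of (7) without its $\mu$ term, and let $P$ be a frame of $\Pi_k(t)$. Splitting the integral in $\Gamma$ at time $t$ gives

$$z_k(t+T)\le\alpha\,z_k(t)+\alpha', \tag{16}$$

where

$$\alpha=e^{2\mu T}s_k\big(G_K(t+T,t)P\big)^{-2},\qquad \alpha'=e^{2\mu T}\int_t^{t+T}\|G_K(t+T,u)^{-1}\|^2\,du.$$

**Lemma 2.** *$K(t)\to0$ almost surely.*

*Proof.* If $D(0)=0$, then $K=0$. Let $D(0)$ be invertible. For $b\ge1$ put $\varrho=\|D\|^2(b+z_H)$, so that $\|K\|\le\frac12|R|\sqrt\varrho$.

The cubic terms of (5) contribute $H-|D(R^TR)^{-1}|^2\le H$ to the drift of $\operatorname{Tr}(R^TR)^{-1}$. The linear terms contribute at most a constant times this trace. So $e^{-Ct}(b+\operatorname{Tr}(R^TR)^{-1})$ is a supermartingale, with $C$ independent of $b$ and of the state. Consequently

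$$\mathbb E\varrho(T)\le He^{CT}\varrho(0),\qquad \Pr\Big\{\sup_{t\le T}\varrho\ge x\Big\}\le He^{CT}\varrho(0)/x. \tag{17}$$

We claim that there are $T,b,\eta$ and $q<1$ such that

$$\mathbb E\,\min(\varrho(T),\eta)^{1/T}\le q\,\min(\varrho(0),\eta)^{1/T} \tag{18}$$

from every starting state whose imbalance is a sufficiently small positive multiple of the original $D(0)$.

*The case $\varrho(0)\le\eta$.* We choose the constants in the following order.

- Take $\delta>0$ with $e^{-2\mu}+(\delta He^{2C})^{1/2}<1$.
- By Lemma 1(2), take $T\ge2$ with $e^{2\mu T}\ge2$ and $\Pr\{s_H(G(T)P)<2\}\le\delta/3$ for all $P$.
- Take $b$ such that $\alpha'$, computed with $K=0$, exceeds $b/2$ with probability at most $\delta/3$.

By (6) and (17), $\int_0^T\|K\|\,dt\to0$ in probability as $\eta\to0$, uniformly in the starting state. By Gronwall's inequality, $G(t)^{-1}G_K(t,0)\to I$ on $[0,T]$ in the same sense.

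For small $\eta$, eq. (16) thus gives $z_H(T)\le e^{2\mu T}z_H(0)+b$ with probability at least $1-\delta$. On that event, $\varrho(T)\le e^{-2\mu T}\varrho(0)$. On its complement we use (17) with the Cauchy–Schwarz and Jensen inequalities. Together these give

$$\mathbb E\,(\varrho(T)/\varrho(0))^{1/T}\le e^{-2\mu}+(\delta He^{2C})^{1/2}<1. \tag{19}$$

*The case $\varrho(0)>\eta$.* It suffices to bound $\Pr\{\varrho(T)\le\eta/2\}$ away from zero, and we may assume $b\|D\|^2\le\eta/4$.

By (6), $|R(T-1)|\le C_1$ with probability at least $\frac12$. We have $s_H(D)\le s_H(R)\|R\|$, and the condition number of $D$ is fixed. So $\|D\|^2z_H\le C_2$ at that time.

Restart $\tilde G$ there, and let $P$ be a frame of the range of $R$. It is enough that $s_H(\tilde G(1)P)^2>4C_2/\eta$. A smooth control in place of $\xi$ can make $d\mathcal E/dt=\theta UV^T$, with $U,V$ as in (15) and $\theta$ as large as we like. It yields $s_H(\tilde G(1)P)\ge e^\theta/\sqrt2$. By the Stroock–Varadhan support theorem, the diffusion stays near this controlled path with positive probability. The probability of the required open event is lower semicontinuous in $(R,P)$, so it is bounded below on the compact set where $|R|\le C_1$. This proves (18).

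By the Markov property, (18) can be iterated once $D$ is small. Together with (17) and the Borel–Cantelli lemma, it shows that $\varrho(t)\to0$ exponentially fast, almost surely. Since $|R|=O(t)$, we get $K\to0$. ∎

In particular, $\gamma_1\ge\dots\ge\gamma_H$. We can now describe the network.

**Theorem 3.** *Assume (a)–(c), and let $\gamma_k$ be given by (9) and (10). Almost surely, for all $k\le H$,*

$$\frac1t\log s_k(W(t))\to2\min(\gamma_k,0),\qquad \frac1t\int_0^t\sum_{j\le H}s_j(W)\,du\to\sum_{j\le H}\max(\gamma_j,0). \tag{20}$$

*Suppose also that no $\gamma_k$ is zero and that exactly $n\ge1$ of them are positive. Then $1/s_n(W(t))$ is bounded in probability as $t\to\infty$, and the polar factor of $W(t)_{[n]}$ converges in law to the density $f_n$ of (11).*

*Proof.* We use a deterministic result of Ruelle ([16], Proposition 1.3). Suppose that square matrices $T_l$ satisfy $\limsup l^{-1}\log\|T_l\|\le0$ and $l^{-1}\log s_k(T_l\cdots T_1)\to\gamma_k$ for every $k$. Then some basis $(\omega_k)$ satisfies $l^{-1}\log|T_l\cdots T_1\omega_k|\to\gamma_k$.

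We apply this to $X$ at integer times, written in orthonormal frames of its range. The second hypothesis follows from the two lemmas. For the first, $\log|G_K(t,l)|$ has drift at most $C+\|K\|$ and bounded diffusion coefficient, so its supremum over $[l,l+1]$ is $o(l)$ almost surely.

Hence $|X(t)\omega_k|\le e^{\gamma_kt+o(t)}$, and Hadamard's inequality gives

$$\log\det\Gamma\le2t\sum_k\max(\gamma_k,0)+o(t).$$

On the other hand, (6) and (8) give

$$s_k(Q)\le\min\big(s_k(X)^2,|R|^2\big)\le e^{2t\min(\gamma_k,0)+o(t)}.$$

But $\det\Gamma\cdot\prod_{k\le H}s_k(Q)=\det X^TX=e^{2t\sum\gamma_k+o(t)}$. So all these upper bounds are attained to exponential order. Since $\frac d{dt}\log\det\Gamma=\operatorname{Tr}Q$, the time average of $\operatorname{Tr}Q$ tends to $2\sum\max(\gamma_k,0)$.

By Theorem 2, $\gamma_H>-\mu$, so $\|D\|/s_H(Q)\to0$. The matrices $AA^T$ and $B^TB$ equal $\frac12(R^TR\pm D)$, and therefore $s_k(W)/s_k(Q)\to\frac12$. This proves (20).

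Next we show that $z_n$ is tight. Replace $K$ by zero from the first time after $t_0$ at which $\|K\|\ge\eta$. By Lemma 2, this changes nothing with probability tending to one as $t_0\to\infty$. Consider (16) with $k=n$ and $t\ge t_0$. Conditionally on the past, $\alpha$ has mean at most $Ce^{CT}$ and $\alpha'$ has bounded mean. By Lemma 1(2), $\alpha\le e^{-\gamma_nT}$ with conditional probability as close to one as we wish, if $T$ is large and $\eta$ is small. The estimate used for (19) now gives

$$\mathbb E\big[z_n(t+T)^{1/T}\mid\mathcal F_t\big]\le q\,z_n(t)^{1/T}+C,\qquad q<1.$$

Iteration gives tightness.

Since $K\to0$, every limit law of $\Pi_n(t)$ is, for every $T$, the image of another limit law under the flow $G(T)$. By Lemma 1(2), all limit laws are carried by $\mathcal I_n$. The elliptic diffusion on $\mathcal I_n$ is uniformly ergodic, so they all equal $f_n$.

Finally, $R$ is tight, $Q\succeq z_n^{-1}\Pi_n$, $s_{n+1}(Q)\to0$ and $D\to0$. Every limit in law of $R(t)$ is therefore balanced and of rank exactly $n$, and its range has law $f_n$. This proves the last assertion. ∎

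### 4.4. Dynamics of generalization error

We turn to the overrealizable case. Choose coordinates in which $W_0=\operatorname{diag}(\lambda_1,\dots,\lambda_r)\oplus0$ with $\lambda_i>0$. Let $Z'$ be the lower right $(M-r)\times(L-r)$ block of $Z$. This is the noise that the surplus units fit in [1]. Gradient noise competes with it when $\kappa$ has the order of $\varepsilon$, so we take

$$\kappa=\varepsilon/\theta,\qquad \mu=\mu_0\kappa,$$

with fixed $\theta,\mu_0>0$. Plain label-noise learning has $L=M$ and $\mu_0=L/2$. Define

$$c_j=m-r-j-\mu_0+\Delta_j(\theta Z')-\Delta_{j-1}(\theta Z'),\qquad 1\le j\le H-r, \tag{21}$$

where (9) is used with the dimensions $M-r$ and $L-r$.

Following the idea of a late drop in the learning rate in [6], we run (4) for a time $T$ and then run batch learning for a time $t$. Call the resulting network $W(T,t)$.

**Theorem 4.** *Assume (a)–(c) and $r<H$. Fix $Z$ such that the singular values of $Z'$ are distinct and positive, as holds almost surely. Suppose that no $c_j$ is zero and that exactly $j_*$ of them are positive. Then, for all sufficiently small $\varepsilon$, exactly $n=r+j_*$ singular values survive in Theorem 3, and*

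$$\lim_{t\to\infty}\limsup_{T\to\infty}\Pr\{|W(T,t)-F_{[n]}|>\eta\}=0\qquad(\eta>0). \tag{22}$$

*As $\varepsilon\to0$, the generalization error of this limit is*

$$\mathrm E_{gen}(F_{[n]})=\varepsilon^2\Big(|Z|^2-|Z'|^2+\sum_{j\le j_*}s_j(Z')^2\Big)+o(\varepsilon^2). \tag{23}$$

*The error of the MLE exceeds it by $\varepsilon^2\sum_{j_*<j\le H-r}s_j(Z')^2+o(\varepsilon^2)$.*

*Proof.* For $k\le r$, concentration in (9) gives $\gamma_k\to s_k(W_0)>0$.

Let $k\ge r$, and write $\phi_E=\langle U^TEV,I+O\rangle$. With $x_i=V^Te_i$ and $y_i=U^Te_i$, we have

$$2\sum_{i\le r}\lambda_i-\phi_{W_0}=\sum_{i\le r}\lambda_i\Big[|(I-VV^T)e_i|^2+|(I-UU^T)e_i|^2+\tfrac12|y_i-x_i|^2+\tfrac12|y_i-Ox_i|^2\Big]. \tag{24}$$

Setting the four groups of terms to zero in turn cuts out submanifolds of successive codimensions

$$r(L-k),\qquad r(M-k),\qquad rk-\tfrac{r(r+1)}2,\qquad rk-\tfrac{r(r+1)}2.$$

The linearized equations define their tangent spaces. So (24) has a transversally nondegenerate minimum on a manifold of codimension $r(L+M-r-1)$, which does not depend on $k$.

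All the integrands are invariant under a simultaneous change of basis in $\mathbb R^k$. Up to such a change, the minimum manifold is

$$U=I_r\oplus U',\qquad V=I_r\oplus V',\qquad O=I_r\oplus O'.$$

The measure $e^{\phi_{W_0}/\kappa}\,dO\,dU\,dV$ is invariant under orthogonal maps of the last $M-r$ rows of $U$ and of the last $L-r$ rows of $V$. It is also invariant under right multiplication of $O$ by a uniform rotation fixing $x_1,\dots,x_r$. Under its normalized limit, $U',V',O'$ may therefore be taken independent and uniform. On the manifold,

$$\det(I+O)=2^r\det(I+O'),\qquad \phi_Z=2\sum_{i\le r}Z_{ii}+\langle U'^TZ'V',I+O'\rangle.$$

By Laplace's method, the mean of (24) is $\kappa/2$ times the codimension, up to $o(\kappa)$. Since $F/\kappa=W_0/\kappa+\theta Z$ and $m-k=(m-r)-(k-r)$, we obtain

$$\Delta_k(F/\kappa)=\frac1\kappa\sum_{i\le r}\lambda_i-\frac{r(L+M-r-1)}4+\theta\sum_{i\le r}Z_{ii}+\Delta_{k-r}(\theta Z')+o(1).$$

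Taking differences in $k$ gives $\gamma_{r+j}/\kappa\to c_j$. This identifies $n$.

We next prove (22). It is clear for $n=0$, because then $R(T)\to0$. Otherwise $s_n(F)>s_{n+1}(F)$ for small $\varepsilon$. Let $P_F$ and $\Lambda$ consist of the top $n$ eigenvectors and eigenvalues of $\hat F$. The planes with $\det P_F^TP=0$ form a null set in $\mathcal I_n$. By the proof of Theorem 3, for each $\delta>0$ all limit laws of $R(T)$ give mass at least $1-\delta$ to one compact set of balanced matrices with $\operatorname{rank}R=\operatorname{rank}P_F^TR=n$.

Take such a matrix, and rotate the hidden layer so that it is $(R',0)$, where $R'$ has $n$ columns. Batch learning from it is given by (8) with $X=e^{\hat Ft}R'$. Put $\Upsilon=(P_F^TR')^{-1}e^{-\Lambda t}$. The spectral gap gives

$$X\Upsilon\to P_F,\qquad \Upsilon^T\Gamma\Upsilon\to(2\Lambda)^{-1},$$

uniformly on the compact set. Hence $Q\to2P_F\Lambda P_F^T$ and $W\to F_{[n]}$. At fixed $t$ the batch flow is continuous in its initial state, so (22) follows.

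Finally, the derivative of $F\mapsto F_{[r]}$ at $W_0$ is the projection onto the tangent space of the rank $r$ matrices. Thus

$$F_{[r]}=W_0+\varepsilon(Z-0\oplus Z')+O(\varepsilon^2).$$

Since $F_{[r+j]}=F_{[r]}+(F-F_{[r]})_{[j]}$, this gives (23). Taking $j=H-r$ gives the error of the MLE. ∎

The $c_j$ are nonincreasing, so away from thresholds all surplus units are removed exactly when

$$\Delta_1(\theta Z')<r+1+\mu_0-m.$$

The function $\log\tau_1(\theta Z')$ is even and strictly convex in $\theta$, so the left side increases from $0$ to $\infty$. When the right side is positive, there is therefore a single critical noise level. Above it, the oversized network attains in (22) the error of the MLE of the true size.

## 5. CONCLUSION

We extended Fukumizu's Riccati solution from batch learning to the noisy dynamics (4), and computed the exponents that take the place of the singular values of the target. The formulas (9)–(11) are exact for every target and noise level. Under (a)–(c), they govern the network from balanced and from generic initial weights. For large samples, they decide how much of the overfitting by surplus units a noisy phase removes.

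The results are restricted to continuous time, whitened inputs and isotropic noise, with matched weight decay when $L\ne M$. We have not treated the long-time behavior of layers wider than (a) allows, and we have not found the joint stationary law of the surviving singular values.
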